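\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xs}{\mathbf{x}^{\ast}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\bt}{\mathrm{bot}}

\begin{document}
\title{Pinning Control of Signed Threshold Cliques Is Hard to Approximate under Synchronous Updates and Polynomial under Random Asynchronous Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Boolean regulatory network can be steered to a desired fixed point by pinning a set of input nodes. Clark et al.\ replaced this requirement by a sufficient condition, target set selection, which they optimized in polynomial time on signed cliques. These are complete graphs with threshold dynamics and unit weights, in which every node is purely excitatory or purely inhibitory. In this paper, we ask whether the original control problem can be solved on signed cliques, and we find that the answer depends on the update rule. Under synchronous updates, we prove that the minimum number of inputs is NP-hard to approximate within $n^{1-\epsilon}$. The hardness requires an excitatory and an inhibitory node with the same desired value, and without such a pair the target set condition is exact. When one randomly chosen node updates at each step and convergence is required with probability one, we give a polynomial-time algorithm that finds a minimum input set and counts the input sets of every size. The algorithm extends to networks whose strongly connected components are signed cliques.
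\end{abstract}

\section{Introduction}
Boolean networks describe gene regulation by giving each gene an on/off state that is updated from the states of its regulators. Fixed points of the dynamics represent cell types or stages of disease. An intervention is modeled by holding some genes at their values in a desired fixed point, and one seeks the smallest set of genes that makes this fixed point attract every initial state.

Clark, Lee, Alomair, Bushnell, and Poovendran \cite{clark} showed that this problem is inapproximable for arbitrary Boolean functions. They then passed to a sufficient condition, target set selection (TSS), and optimized it on cliques of excitatory and inhibitory threshold nodes and on trees of such cliques. The condition can be far from necessary. On a clique it may call for half of the nodes when no input is needed (Section~\ref{sec:examples}). It is therefore natural to ask whether, on these networks, one can optimize convergence itself.

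One might expect the synchronous case to be the easy one. When all nodes have self-loops they all read the same signed sum, so the dynamics reduce to a map on $n+1$ values. Asynchronous dynamics do not reduce in this way, since the effect of an update depends on which nodes are on. We prove that the complexity of control goes the other way. Our contributions, for signed cliques with unit weights, are as follows:
\begin{itemize}
\item Under synchronous updates, it is NP-hard to distinguish cliques that need at most $n^{\epsilon}$ inputs from cliques that need more than $n^{1-\epsilon}$ (Theorem~\ref{thm:hard}).
\item If no excitatory node shares its desired value with an inhibitory node, then TSS is exact for synchronous updates. This gives a complexity dichotomy over the four node classes of \cite{clark} (Corollary~\ref{cor:dich}).
\item Under random asynchronous updates, a minimum set that ensures convergence with probability one can be found in polynomial time (Theorem~\ref{thm:alg}). The algorithm also counts the minimum input sets, which settles, for this model, a counting problem raised in \cite{clark}. It extends to networks whose strongly connected components are cliques.
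\item The exponent of that algorithm is large. When all nodes have self-loops and no threshold is shared by the two signs, we give a closed formula for the asynchronous optimum (Corollary~\ref{cor:formula}). The synchronous problem remains inapproximable on this same class.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} gives the model. Sections~\ref{sec:sync} and~\ref{sec:async} treat the two update rules. Section~\ref{sec:cactus} extends the algorithm, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conc} concludes.

\section{Related Work}
\label{sec:related}
TSS is hard to approximate in general \cite{chen}, but is tractable on graphs of bounded treewidth \cite{benzwi} and on complete graphs \cite{nichterlein}. The extension to signed cliques is due to \cite{clark}. For coordination games on the complete graph, which correspond to purely excitatory cliques, Como, Durand, and Fagnani \cite{como} gave a formula for the minimum control set. Corollary~\ref{cor:formula} is an analogue of their formula for two signs. These results concern monotone processes, in which a further input never hurts. With two signs, a further input can destroy convergence.

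The inapproximability proof in \cite{clark} builds a binary counter from general Boolean functions, and so does not apply to threshold cliques. Exact control methods for general asynchronous networks, such as \cite{su}, compute basins of attraction and have no polynomial time bound. Hardness is also known for the different problem of controllability by time-varying inputs \cite{weiss}.

After the inhibitory states are complemented, a signed clique becomes Granovetter's threshold model \cite{granovetter} with both coordinating and anticoordinating agents. Its synchronous dynamics were studied in \cite{grabisch}, its equilibria in \cite{vanelli}, and its large-population limit in \cite{aghaeeyan}. Closest to Section~\ref{sec:async} is the work of Ramazi and Roohi \cite{ramazi}, who constructed invariant sets of the asynchronous dynamics. Lemma~\ref{lem:confine} is in the same spirit. These works do not select inputs. For that purpose we need a convergence criterion that can be optimized over all $2^n$ input sets, and we prove one in full. The optimization borrows the interval dynamic program of context-free parsing \cite{younger}.

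\section{Model and Background}
\label{sec:model}
This section defines signed cliques and the two selection problems, recalls the TSS condition, and introduces the coordinates used in the proofs.

\subsection{Regulatory Network Model}
A \emph{signed clique} has a set $V$ of $n$ nodes, divided into excitatory nodes $\E$, with sign $\sigma_i=1$, and inhibitory nodes $\I$, with sign $\sigma_i=-1$. The regulators of node $i$ are $N_{in}(i)=V$ if $i$ has a self-loop, and $N_{in}(i)=V\setminus\{i\}$ otherwise. Node $i$ has a state $x_i\in\{0,1\}$, an integer threshold $\tau_i$, and an update function given by
\[
f_i(\x)=1 \iff \sum_{j\in N_{in}(i)}\sigma_jx_j\ge\tau_i .
\]
A fixed point $\xs$ is given. We write $\E^0,\E^1,\I^0,\I^1$ for the classes of nodes with a given sign and a given value in $\xs$. Each node $i$ of an input set $S$ is \emph{pinned} to $x_i^{\ast}$ at all times, and the other nodes are \emph{free}.

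Under \emph{synchronous} updates, all free nodes update at every step. Let $\mathcal{C}_s$ be the collection of sets $S$ for which every trajectory reaches $\xs$. Under \emph{random asynchronous} updates, one free node updates at each step, drawn independently from a fixed distribution with full support. Let $\mathcal{C}_a$ be the collection of sets $S$ for which $\xs$ is reached with probability one from every initial state. Equivalently, from every state some sequence of single-node updates leads to $\xs$. The minimum sizes of sets in $\mathcal{C}_s$ and $\mathcal{C}_a$ are denoted $\OPT_s$ and $\OPT_a$.

\subsection{The Target Set Condition}
Starting from $X=S$, add a node $i$ to $X$ whenever $f_i(\x)=x_i^{\ast}$ for all $\x$ that agree with $\xs$ on $X$. The set $S$ is a \emph{target set} if this process ends with $X=V$. This is a TSS process. A node with $x_i^{\ast}=1$ needs $\tau_i+|N_{in}(i)\cap\I|$ regulators in $X\cap(\E^1\cup\I^0)$, and a node with $x_i^{\ast}=0$ needs $1-\tau_i+|N_{in}(i)\cap\E|$ regulators in $X\cap(\E^0\cup\I^1)$.\footnote{The second count is printed in \cite{clark} with $\tau_i$ in place of $1-\tau_i$. We use the count that forces $f_i=0$.}

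We use two facts from \cite[Lemmas 1 and 2]{clark}. Every target set lies in $\mathcal{C}_s$. Also, some minimum target set consists of the nodes with the largest counts in each of the four classes, so a minimum target set can be found in polynomial time.

\subsection{Levels and Cuts}
Call a node \emph{high} if it is excitatory with state $1$ or inhibitory with state $0$, and \emph{low} otherwise. We identify a state with its set of high free nodes. The \emph{level} of a state is
\[
u(\x)=\sum_{j\in V}\sigma_j(x_j-x_j^{\ast}).
\]
It increases by one when a node is \emph{raised} from low to high, and decreases by one when a node is \emph{lowered}.

Let $\theta_i=\tau_i-\sum_{j\in V}\sigma_jx_j^{\ast}$. The \emph{cut} of node $i$ is $c(i)=\theta_i-\frac12$ if $i$ has a self-loop. Otherwise, $c(i)=\theta_i$ for $i\in\E$ and $c(i)=\theta_i-1$ for $i\in\I$. By substitution, updating a free node $i$ at level $u$ changes its state in exactly the following cases:
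\begin{equation}
\label{eq:rules}
\begin{array}{l|cc}
 & \mbox{low node is raised} & \mbox{high node is lowered}\\ \hline
i\in\E & u\ge c(i) & u\le c(i)\\
i\in\I & u<c(i) & u>c(i)
\end{array}
\end{equation}
These rules are preserved if we exchange high with low and negate all levels and cuts. We call this the \emph{mirror} symmetry. Since $|u|\le n$, we may truncate all cuts to $[-n-1,n+1]$.

The state $\xs$ is fixed and has level $0$. Hence no excitatory node has cut $0$. In $\xs$, a node with negative cut is high if and only if it is excitatory, and a node with positive cut is high if and only if it is inhibitory.

\section{Input Selection under Synchronous Updates}
\label{sec:sync}
We first prove the negative result, and then show that TSS is exact for the remaining combinations of node classes.

\subsection{Complexity}
\begin{theorem}
\label{thm:hard}
Fix $\epsilon\in(0,\frac12)$. For signed cliques with $\xs=\mathbf{0}$, it is NP-hard to distinguish $\OPT_s\le n^{\epsilon}$ from $\OPT_s>n^{1-\epsilon}$. This holds when all nodes have self-loops and also when none do, even if no excitatory node shares a threshold with an inhibitory node.
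\end{theorem}

The idea is to turn each clause of a formula into a periodic orbit of levels. Pinning a few nodes shifts the levels slightly, and the shifts encode a truth assignment. An orbit can be broken only at a true literal.

\begin{IEEEproof}
Take a 3-SAT formula with $L\ge2$ literal occurrences, in which every variable occurs. Number the occurrences $1,\ldots,L$ in the order of their variables, with the positive occurrences of each variable before the negative ones. Let $r(j)\le L$ be the index of the variable of occurrence $j$, and let $\pi$ be a permutation of the occurrences whose cycles are the clauses. Choose a multiple $K$ of $4$, polynomial in $L$, with $K^{\epsilon}\ge36L^2$, and put $D=4K$.

\emph{Construction.} Define $\Phi$ on the multiples of $4$ as follows. Let $\Phi(u)=0$ for $u\le0$ and for $u>2LD$. For $j=1,\ldots,L$, let $\Phi(u)=(L+j)D$ on the interval $R_j=((j-1)D,\,jD]$, and for $0\le d<D$ let
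\[
\Phi((L+j)D-d)=\begin{cases}
0, & j \mbox{ positive and } d\ge4r(j),\\
0, & j \mbox{ negative and } d<4r(j),\\
\pi(j)D-D/2, & \mbox{otherwise.}
\end{cases}
\]
For each $c\equiv2\pmod4$ with $\Delta=\Phi(c+2)-\Phi(c-2)\ne0$, create a \emph{group} at position $c$. It consists of $\Delta$ excitatory nodes of threshold $c$ if $\Delta>0$, and of $|\Delta|$ inhibitory nodes of threshold $c+1$ if $\Delta<0$. The group at $c_0=LD+2$ is inhibitory. Add to it one more inhibitory node of threshold $c_0+1$ and one excitatory node of threshold $c_0$.

All thresholds are positive, so $\mathbf{0}$ is a fixed point. The groups below $c_0$ are at the positions $(j-1)D+2$, are excitatory, and have at least $D$ nodes each. There are at most $3L+1$ groups, and $|\Delta|\le2LD$, so $K\le n\le36L^2K$. Hence
\begin{equation}
\label{eq:size}
4L\le n^{\epsilon},\qquad n^{1-\epsilon}\le K.
\end{equation}

\emph{Dynamics.} Call a level \emph{regular} if it is not the position of a group. Extend $\Phi$ to regular levels as a step function that jumps only at groups. Let $d_S(u)$ be the sum of the signs of the pinned nodes in groups below $u$, and put $\Phi_S=\Phi-d_S$. After a step from level $u$, the free nodes in groups below $u$ have state $1$, and those in groups above $u$ have state $0$. If $u$ is regular, the next level is therefore $\Phi_S(u)$.

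Now suppose the level is a group position $c$. With self-loops, all free nodes of that group become high. Without self-loops, its free excitatory nodes flip and its inhibitory nodes keep their states. Thus its free nodes all become high if they all had state $0$, and all become low if they all had state $1$. For $c\ne c_0$, these two outcomes give the two levels $\Phi_S(c\pm2)$, and ``all high'' selects the side on which $\Phi$ is larger. For $c=c_0$ with the excitatory node free, they give $\Phi_S(c_0-2)+1$ and $\Phi_S(c_0+2)-1$.

\emph{Satisfiable formulas.} Fix a satisfying assignment. Put $d_r=4r$ if variable $r$ is true and $d_r=4r-4$ otherwise. This sequence is nondecreasing, so we can pin at most $4L$ nodes in the groups below $c_0$ to obtain $d_S(jD)=d_{r(j)}$ for all $j$. All values of $\Phi_S$ are then multiples of $4$.

A multiple of $4$ in $R_j$ is mapped to $(L+j)D-d_{r(j)}$. This level is mapped to $-|S|$ if occurrence $j$ is true, and into $R_{\pi(j)}$ otherwise. Every other multiple of $4$ is mapped into some $R_j$ or to a nonpositive level. Each clause has a true occurrence, and a nonpositive level is followed by the state $\mathbf{0}$. So every trajectory that visits a regular level converges.

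It remains to exclude a trajectory that visits only group positions. The outcomes ``all high'' and ``all low'' give regular levels, which settles the case with self-loops. Without self-loops, one of these outcomes follows any change of level, so the level must be a constant $c$. From time $1$ on, only the free excitatory nodes of group $c$ change, and they all flip. Exactly half of them must therefore be high. This excludes $c=c_0$. It also excludes $c=2$, where half of them would give a level greater than $2$. For any other group, $c$ must lie between $\Phi_S(c-2)$ and $\Phi_S(c+2)$. But both values exceed $LD$ if $2<c<c_0$, and both are less than $LD$ if $c>c_0$. Hence $\OPT_s\le4L$.

\emph{Unsatisfiable formulas.} Let $S$ be any set with $|S|\le K$, and put $\delta_j=d_S(jD)$. Then $0\le\delta_1\le\cdots\le\delta_L\le K$. Declare variable $r$ true if $\delta_j>4r-2$ for one of its positive occurrences $j$. Some clause is false. In this clause, each positive occurrence has $\delta_j\le4r(j)-2$. By the ordering of occurrences, each negative one has $\delta_j>4r(j)-2$.

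Let $j$ belong to this clause, and take a state whose level is within $K$ of $jD-D/2$. Such a state exists because more than $LD$ excitatory nodes are free. Its level is regular. The next level is $(L+j)D-\delta_j$, and all nodes in groups above $LD$ then have state $0$.

If $\delta_j\ne4r(j)-2$, this level is regular and $\Phi$ takes the value $\pi(j)D-D/2$ there. If $\delta_j=4r(j)-2$, the outcome is ``all high,'' which selects the same value. Since $|d_S|\le K$, the following level is within $K$ of $\pi(j)D-D/2$. This repeats forever, so $\OPT_s>K$. The theorem follows from (\ref{eq:size}).
\end{IEEEproof}

\subsection{Exactness of Target Set Selection}
\begin{proposition}
\label{prop:exact}
Suppose that no excitatory node of a signed clique has the same value in $\xs$ as an inhibitory node. Then $S\in\mathcal{C}_s$ if and only if $S$ is a target set.
\end{proposition}

\begin{IEEEproof}
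Only necessity needs proof. Suppose the process ends with $R=V\setminus X\ne\emptyset$. Let $\underline{\x}$ and $\overline{\x}$ agree with $\xs$ on $X$ and have all of $R$ low and high, respectively. No node of $X$ changes in either state. For $i\in R$, the function $f_i$ is nondecreasing in the set of high nodes, and is not constant on the states that agree with $\xs$ on $X$. Thus $f_i(\underline{\x})=0$ and $f_i(\overline{\x})=1$.

By hypothesis, either all nodes have one sign, or the nodes are all low or all high in $\xs$. In the latter cases $\xs\in\{\underline{\x},\overline{\x}\}$, and $R\subseteq\E$ because an inhibitory node of $R$ would change at $\xs$. So $R$ has a single sign. If $R\subseteq\E$, then $\underline{\x}$ and $\overline{\x}$ are distinct fixed points. If $R\subseteq\I$, they form a cycle. In both cases $S\notin\mathcal{C}_s$.
\end{IEEEproof}

Theorem~\ref{thm:hard}, its mirror image, and Proposition~\ref{prop:exact} give the following.

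\begin{corollary}
\label{cor:dich}
Consider signed cliques whose nodes come from a fixed collection of the classes $\E^0,\E^1,\I^0,\I^1$. If the collection includes both $\E^0$ and $\I^0$, or both $\E^1$ and $\I^1$, then $\OPT_s$ is NP-hard to approximate within $n^{1-\epsilon}$ for every $\epsilon\in(0,1)$. Otherwise, $\OPT_s$ can be computed in polynomial time.
\end{corollary}

\section{Input Selection under Asynchronous Updates}
\label{sec:async}
This section first derives a criterion for $S\in\mathcal{C}_a$, based on merging adjacent intervals of cuts, and then optimizes over $S$. Any pattern of self-loops is allowed. Until Section~\ref{subsec:alg}, the set $S$ is fixed and ``node'' means free node.

\subsection{Segments and Blocks}
A \emph{gap} is a point $g\in\frac14+\frac12\mathbb{Z}$ with $|g|\le n+\frac54$. Exactly one possible cut lies between two consecutive gaps. A \emph{segment} $J$ is a nonempty set of consecutive gaps, with first gap $\alpha$ and last gap $\beta$. Its nodes are those with cut in $(\alpha,\beta)$. Let $\E_J$ and $\I_J$ be its excitatory and inhibitory nodes, and put $m=|\E_J|$ and $p=|\I_J|$.

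The \emph{subsystem} $\Sigma_J$ is obtained by freezing all other nodes. Below $\alpha$, excitatory nodes are held high and inhibitory nodes low. Above $\beta$, excitatory nodes are held low and inhibitory nodes high. The nodes of $J$ move one at a time according to (\ref{eq:rules}). An \emph{attractor} of $\Sigma_J$ is a minimal nonempty set of states closed under these moves. Its states are mutually reachable. If $J'\subseteq J$, then the states and moves of $\Sigma_{J'}$ are states and moves of $\Sigma_J$.

Let $b=b(J)$ be the level of $\Sigma_J$ when all nodes of $J$ are low. With $t$ and $s$ ranging over integers, define
\begin{align*}
\tp(J)&=m+\min_{t\ge b}\big(t+|\{i\in\I_J:c(i)>t\}|\big),\\
\bt(J)&=-m+\max_{s\le b+m+p}\big(s-|\{i\in\I_J:c(i)<s\}|\big).
\end{align*}
These are mirror images, and they satisfy $\bt(J)\ge b$ and $\tp(J)\le b+m+p$. A single gap $g$ has a single state, whose level we denote $F(g)$, and $\tp=\bt=F(g)$.

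\begin{definition}
A segment \emph{rises} if $\tp(J)>\beta+\frac14$, or if equality holds and some excitatory node has cut $\beta+\frac14$. It \emph{falls} if $\bt(J)<\alpha-\frac14$, or if equality holds and some excitatory node has cut $\alpha-\frac14$. Every single gap is a \emph{block}. If a rising block $J_1$ is immediately followed by a falling block $J_2$, then they can be \emph{merged} into the block $J_1\cup J_2$, with halves $J_1$ and $J_2$.
\end{definition}

A single gap cannot both rise and fall. In a block with more than one gap, the first gap rises and the last gap falls, by induction. The next three lemmas relate $\tp$ and $\bt$ to the levels that a subsystem visits.

\begin{lemma}
\label{lem:confine}
All levels in an attractor of $\Sigma_J$ lie in $[\bt(J),\tp(J)]$.
\end{lemma}

\begin{IEEEproof}
Fix an integer $t\ge b$, and let $\lambda$ count the high nodes of $\I_J$ with cut at most $t$. Raising such a node ends at a level at most $t$, so the set of states with $\lambda\le t-b$ is closed. If $\lambda>t-b$, then the level exceeds $t$ and one of these nodes can be lowered. Every attractor therefore meets this closed set, and so lies in it. Its levels are at most $t+m+|\{i\in\I_J:c(i)>t\}|$. The lower bound is the mirror image.
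\end{IEEEproof}

\begin{lemma}
\label{lem:sep}
Let $M$ be an attractor of $\Sigma_J$, and let $t<s$ be integers. Suppose that a node of $\I_J$ with cut at most $t$, and a node of $\I_J$ with cut at least $s$, each take both values in $M$. Then
\[
m+|\{i\in\I_J:t<c(i)<s\}|>s-t.
\]
\end{lemma}

\begin{IEEEproof}
Suppose not. Let $A$ and $H$ be the nodes of $\I_J$ with cut at most $t$ and at least $s$, respectively. Let $\lambda$ count the high nodes of $A$, let $\rho$ count the low nodes of $H$, and put $\delta=t-b-|H|$. Then $u-t=\lambda-\rho-\delta+r$, where $r\in[0,s-t]$ counts the other high nodes of $J$. Hence
\begin{equation}
\label{eq:sep}
u\le t\ \Rightarrow\ \lambda\le\rho+\delta,\qquad u\ge s\ \Rightarrow\ \rho+\delta\le\lambda.
\end{equation}
A move that increases $\lambda$ ends with $u\le t$, and a move that increases $\rho$ ends with $u\ge s$. So $\Psi=\max\{\lambda,\rho+\delta\}$ never increases, and is constant on $M$. By hypothesis, each of $\lambda$ and $\rho$ is positive somewhere in $M$. Thus $\Psi>\max\{0,\delta\}$ on $M$.

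Now, starting in $M$, lower nodes of $A$ when $u>t$ and raise nodes of $H$ when $u<s$, until neither is possible. If $\lambda>0$ at the end, then $u\le t$ and $\rho=0$. If $\rho>0$ at the end, then $u\ge s$ and $\lambda=0$. By (\ref{eq:sep}), in all cases $\Psi\le\max\{0,\delta\}$, a contradiction.
\end{IEEEproof}

A \emph{sweep} of $\Sigma_J$ is a pair of states $y\subseteq y'$ with the following properties:
\begin{itemize}
\item All of $\E_J$ is low in $y$ and high in $y'$.
\item The state $y'$ can be reached from $y$ by raising moves alone, and $y$ from $y'$ by lowering moves alone.
\item $u(y)<\alpha+\frac14$ and $u(y')>\beta-\frac14$. In particular, every cut in $J$ lies strictly between $u(y)$ and $u(y')$.
\end{itemize}

\begin{lemma}
\label{lem:pump}
If $m\ge1$ and an attractor $M$ of $\Sigma_J$ contains a sweep, then $M$ contains a sweep with $u(y)=\bt(J)$ and $u(y')=\tp(J)$.
\end{lemma}

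\begin{IEEEproof}
Shift levels and cuts so that $b=0$. For a sweep, let $B\subseteq B'$ be the high nodes of $\I_J$ in $y$ and $y'$, with sizes $k$ and $k'$. Then $u(y)=k$ and $u(y')=k'+m$. By (\ref{eq:rules}), the moves in each direction can be reordered so that the inhibitory ones come first. The required moves are therefore possible exactly when two conditions hold. First, $\E_J$ can be raised starting from level $k'$ and lowered starting from level $k+m$. This remains true if $k'$ increases or $k$ decreases. Second, $B'\setminus B$ has a labeling $z_{k+1},\ldots,z_{k'}$ with
\begin{equation}
\label{eq:window}
j-1<c(z_j)<j+m\quad\mbox{for all } j.
\end{equation}
One labeling serves both directions, because sorting by increasing cut preserves each of the two families of inequalities.

Choose a sweep in $M$ that maximizes $k'-k$ and, subject to this, minimizes $\sum_{i\in B}c(i)+\sum_{i\in B'}c(i)$. Label it in sorted order. Any sweep that shares a state with it also lies in $M$. The choice is invariant under the mirror symmetry, so by Lemma~\ref{lem:confine} it suffices to find an integer $t\ge0$ with
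\begin{equation}
\label{eq:goal}
t+|\{i\in\I_J:c(i)>t\}|\le k'.
\end{equation}

If $B'=\I_J$, take $t=0$. Otherwise, let $w\in\I_J\setminus B'$ have the largest cut, and recall that $k<c(w)<k'+m$. If $c(w)>k'$, then setting $z_{k'+1}=w$ gives a longer sweep. Hence $t=\lceil c(w)\rceil$ lies in $[k+1,k']$. Since $w$ can replace $z_t$ in (\ref{eq:window}), minimality gives $c(z_t)\le c(w)\le t$. Every node of $\I_J$ with cut above $t$ therefore lies in $B\cup\{z_{t+1},\ldots,z_{k'}\}$. If none lies in $B$, then (\ref{eq:goal}) holds.

Otherwise, let $v\in B$ have the smallest cut above $t$. Let $j$ be the least integer with $j\ge t$ and $c(v)<j+m$. Then $j\le k'$ and $c(v)>j-1$. So replacing $B$ by $(B\setminus\{v\})\cup\{z_j\}$ gives a sweep, and minimality gives $c(z_j)\ge c(v)>t$. It follows that $j>t$. Putting $s=j+m-1$, we get $c(v)\ge s>t$.

The nodes of $\I_J$ with cut in $(t,s)$ are now among $z_{t+1},\ldots,z_{j-1}$, so there are at most $s-t-m$ of them. Moreover, $w$ can be raised at $y$ and $v$ can be lowered at $y'$, so both take both values in $M$. This contradicts Lemma~\ref{lem:sep}.
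\end{IEEEproof}

We next show that every state can be driven into the subsystem of a block, and that blocks have sweeps.

\begin{lemma}
\label{lem:reduce}
Let a segment $J$ be partitioned into blocks, so that no two adjacent single-gap parts can be merged. Then from every state of $\Sigma_J$, moves of $\Sigma_J$ lead to a state of $\Sigma_{J'}$ for some part $J'$.
\end{lemma}

\begin{IEEEproof}
We first show that one can reach the subsystem of some block of one or two gaps in $J$. If $J$ has at least three gaps, put $c'=\alpha+\frac14$ and $c=\beta-\frac14$, so $c'<c$. When $u<c$, lower excitatory nodes and raise inhibitory nodes of cut $c$. When $u>c'$, raise excitatory nodes and lower inhibitory nodes of cut $c'$. Each node moves at most once, and one of the two inequalities always holds. When no such move remains, the state belongs to the subsystem of $J$ with its last or first gap removed. Repeat until two gaps remain.

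Let $c$ be the cut between these two gaps, and let $b,m,p$ refer to this two-gap segment. The states of the two gaps have levels $b+p$ and $b+m$. If $b+p>c>b+m$, the gaps form a block. Otherwise we may assume $b+p\le c$, by symmetry. Lower inhibitory nodes while $u>c$. If they run out with $u>c$, raise all excitatory nodes to reach the state of the second gap. If not, then $u\le c$. Lower all excitatory nodes and then raise all inhibitory nodes, at levels below $b+p\le c$, to reach the state of the first gap.

Finally, suppose a two-gap block is split between two parts. Its first gap rises, so it does not end a longer block. Its second gap falls, so it does not begin one. Both gaps are then parts, contrary to the hypothesis.
\end{IEEEproof}

\begin{lemma}
\label{lem:block}
Let $J$ be a block with at least two gaps that rises or falls. Then every attractor of $\Sigma_J$ contains a sweep with $u(y)=\bt(J)$ and $u(y')=\tp(J)$.
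\end{lemma}

\begin{IEEEproof}
We use induction on the number of gaps. Let $M$ be an attractor, let $J_1,J_2$ be the halves of $J$, and let $c$ be the cut between them.

\emph{Two gaps.} Here $b+p\ge c\ge b+m$. Starting in $M$, lower inhibitory nodes while $u>c$, and then lower all of $\E_J$. Next raise inhibitory nodes while $u<c$, and then raise all of $\E_J$. This gives a state $y'$ of level $\lceil c\rceil+m$. Repeating the lowering phase gives a state $y$ of level $\lfloor c\rfloor-m$, from which the same nodes can be raised again. Taking $t=\lceil c\rceil$ and $s=\lfloor c\rfloor$ in the definitions, and using Lemma~\ref{lem:confine}, we obtain for every two-gap block
\begin{equation}
\label{eq:two}
\tp(J)=\lceil c\rceil+m,\qquad\bt(J)=\lfloor c\rfloor-m.
\end{equation}
Thus $(y,y')$ is a sweep unless $m=0$ and $c$ is an integer. In that case $J$ neither rises nor falls.

\emph{At least three gaps.} Some merge used to form $J$ has a two-gap half. By (\ref{eq:two}), either that half contains an excitatory node, or there is one at the cut of that merge. So $m\ge1$, and by Lemma~\ref{lem:pump} it suffices to find any sweep in $M$.

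By Lemma~\ref{lem:reduce}, $M$ contains an attractor of $\Sigma_{J_1}$ or of $\Sigma_{J_2}$. For each half $J_h$ with more than one gap, fix a sweep $(y_h,y_h')$ given by the inductive hypothesis, inside $M$ if possible. We construct a sweep $(y,y')$ of $\Sigma_J$ that can be reached from each of these sweeps, and from the state of a single-gap half. It then lies in $M$. By symmetry, assume $J_2$ has more than one gap. Let $\E_c$ be the excitatory nodes with cut $c$, and let $y=y_2\setminus\E_J$.

Suppose first that $J_1$ also has more than one gap, and let $y'=y_1'\cup\E_J$. Then $y\subseteq y_1$, and the nodes of $y_1\setminus y$ are inhibitory. They can be raised, because $u(y_1)$ is below all cuts of $J$. Continue to $y_1'$, whose level is at least $c$ since $J_1$ rises, and raise $\E_c$. The state now contains $y_2'\setminus\E_{J_2}$, so $\E_{J_2}$ can be raised in the order used by the sweep of $J_2$. We arrive at $y'$. The mirror argument leads from $y'$ through $y_2'$ and $y_2$ to $y$. Since $u(y)\le u(y_1)$ and $u(y')\ge u(y_2')$, this is a sweep.

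Suppose instead that $J_1$ is a single gap, so that $b+p\ge c$. Let $B_2'=y_2'\cap\I_J$, and choose a minimal set $B'$ with $B_2'\subseteq B'\subseteq\I_J$ and $b+|B'|\ge c$. Let $y'=y_2'\cup B'$. From $y$ we can raise the low nodes of $B'$. Indeed, if $B'=B_2'$, these moves occur in the sweep of $J_2$ at levels at least as high. Otherwise $b+|B'|=\lceil c\rceil$, and each move starts below $c$. Then raise $\E_c$ and $\E_{J_2}$ as before, reaching $y'$.

To return, lower $B'\setminus B_2'$ at levels above all cuts of $J$, pass from $y_2'$ to $y_2$, and lower $\E_c$. Because $J_2$ falls, this last step is possible and ends at level $\bt(J_2)-|\E_c|<c$. So $(y,y')$ is a sweep. It can be reached from the state of $J_1$, in which all of $\I_J$ is high, by raising $\E_J$ in the order above and then lowering $\I_J\setminus B'$.
\end{IEEEproof}

\subsection{A Necessary and Sufficient Condition}
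\begin{proposition}
\label{prop:crit}
For a signed clique, $S\in\mathcal{C}_a$ if and only if the following hold:
\begin{enumerate}
\item[(a)] All free nodes with cut $0$ have the same value in $\xs$.
\item[(b)] The gaps $g\ge\frac34$ can be partitioned into blocks that fall and do not rise.
\item[(c)] The gaps $g\le-\frac34$ can be partitioned into blocks that rise and do not fall.
\end{enumerate}
If $S\in\mathcal{C}_a$, then starting from the single gaps on either side and merging until no merge is possible always gives such a partition.
\end{proposition}

\begin{IEEEproof}
Let $S\in\mathcal{C}_a$. If (a) fails, then exchanging the states of two free nodes of cut $0$ with different values gives a second fixed point.

Now merge among the gaps $g\ge\frac34$ until no merge is possible. Suppose some part $J$ neither rises nor falls. By Lemma~\ref{lem:confine} and (\ref{eq:rules}), no frozen node can change in an attractor of $\Sigma_J$. This attractor is then closed in the whole network. Its levels are at least $\alpha-\frac14>0$, which contradicts $S\in\mathcal{C}_a$. So every part rises or falls. The last part does not rise, since its top is at most $n$, and hence it falls. Its predecessor cannot be merged with it, so it does not rise, and hence it falls too. Continuing in this way proves (b), and (c) is the mirror image.

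Conversely, assume (a)--(c), and add the gaps $\pm\frac14$ as single parts. We have $F(\frac14)\le0\le F(-\frac14)$, and by (a) one of these is an equality. So $\frac14$ does not rise, $-\frac14$ does not fall, and these two gaps cannot be merged. No adjacent parts can therefore be merged. By Lemma~\ref{lem:reduce}, from any state we can reach $\Sigma_J$ for some part $J$. By symmetry, assume its gaps are positive.

Suppose $\alpha\ge\frac34$, and put $c=\alpha-\frac14$ and $g=\alpha-\frac12$. By Lemma~\ref{lem:block}, or trivially for a single gap, we can reach a state of level $\bt(J)\le c$ with all of $\E_J$ low. The gap $g$ does not rise, since it is either a part or the last gap of a longer block. So $F(g)\le c$. Lower the excitatory nodes of cut $c$. Then raise all low inhibitory nodes of cut at least $c$. These raising moves start at levels below $F(g)\le c$, and they end at the state of $g$, which belongs to the subsystem of the preceding part.

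Repeating this, we reach the state of the gap $\frac14$. By (a), either it equals $\xs$, or we reach $\xs$ by raising all free nodes of cut $0$, each at a negative level.
\end{IEEEproof}

When the two signs do not share thresholds, the criterion simplifies.

\begin{corollary}
\label{cor:formula}
Suppose that all nodes of a signed clique have self-loops, and that no excitatory node shares a threshold with an inhibitory node. For an integer $u$ with $|u|\le n+1$, let $F_0(u)$ be the common value of $F(u\pm\frac14)$ when $S=\emptyset$. Then, writing $z^+=\max\{z,0\}$,
\[
\OPT_a=\max_{u\ge1}\,(F_0(u)-u+1)^++\max_{u\le-1}\,(u-F_0(u)+1)^+.
\]
\end{corollary}

\begin{IEEEproof}
No node has an integer cut. For any $S$, a two-gap block thus has a noninteger cut and satisfies $p>m$, which forces $m=0$. By (\ref{eq:two}), it neither rises nor falls. So (b) says that every gap $g\ge\frac34$ falls, that is, $F(u\pm\frac14)\le u-1$ for all $u\ge1$.

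Pinning an excitatory node with cut in $(0,u)$ decreases $F(u\pm\frac14)$ by one, and no other input decreases it. Hence the first maximum, say $d$, is a lower bound on the number of inputs with positive cut. Pinning the $d$ excitatory nodes with the smallest positive cuts suffices, since each of these values then decreases by $d$ or becomes nonpositive. The negative side is independent and symmetric.
\end{IEEEproof}

\subsection{Selection Algorithm}
\label{subsec:alg}
We now optimize over $S$ in the general case. In order to count each input set once, we first fix an order of merges. The \emph{scan} pushes the gaps $g\ge\frac34$ onto a stack from left to right. After each push, it merges the top two blocks for as long as this is possible.

In the tree of merges that forms a block, the \emph{initial blocks} are its left half, the left half of that half, and so on. Call the tree \emph{canonical} if, at each merge, no initial block of the right half falls.

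\begin{lemma}
\label{lem:canon}
The scan produces canonical trees. Any partition as in (b), together with canonical trees for its blocks, is the output of the scan.
\end{lemma}

\begin{IEEEproof}
Suppose the scan merges $J_1$ with $J_2$. Each initial block of $J_2$ was once on top of the stack, directly above the rising block $J_1$, and was not merged with it. So it does not fall.

For the converse, let $J$ have a canonical tree. Suppose that, when the scan reaches the first gap of $J$, either no rising block is on top of the stack or no initial block of $J$ falls. We claim that the scan builds this tree. By induction it builds $J_1$, and by assumption it does not merge $J_1$ with an earlier block. It then builds $J_2$, by induction and because the tree is canonical, and it merges the two. The blocks in (b) do not rise, so the claim applies to each in turn, and they are never merged with each other.
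\end{IEEEproof}

Next we show that a block can be described by a constant number of integers. Let $a$ and $a'$ be the numbers of free nodes with cut $0$ that are high and low in $\xs$, respectively. Condition (a) says $aa'=0$. For a positive gap $g$, let $e(g)$ count the free excitatory nodes with cut in $(0,g)$. Let $\iota(g)$ be $a$ plus the number of free inhibitory nodes with cut in $(0,g)$. Comparing with $\xs$, a segment of positive gaps has
\[
b=e(\alpha)-\iota(\beta),\qquad m=e(\beta)-e(\alpha),\qquad p=\iota(\beta)-\iota(\alpha).
\]
In particular, (b) depends only on $a$ and on the inputs with positive cut. Define
\[
\mu=\min_t\big(t-\iota(t+\tfrac14)\big),\qquad\nu=\max_t\big(t-\iota(t-\tfrac14)\big),
\]
where $t$ ranges over the integers in $(\alpha,\beta)$. If there are none, let $\mu=\infty$ and $\nu=-\infty$.

A block with at least two gaps has $b\le\alpha+\frac14$. Indeed, if $J_1$ is a single gap, then $b\le b(J_2)\le\bt(J_2)\le\alpha+\frac14$. Otherwise $b\le b(J_1)$, and induction applies. By symmetry, $b+m+p\ge\beta-\frac14$. Splitting the ranges of $t$ and $s$ at $\alpha$ and $\beta$ in the definitions of $\tp$ and $\bt$ therefore gives, for such a block,
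\begin{equation}
\label{eq:summary}
\begin{aligned}
\tp(J)&=m+\min\{b+p,\ \mu+\iota(\beta),\ \lceil\beta\rceil\},\\
\bt(J)&=-m+\max\{b+m,\ \nu+\iota(\alpha),\ \lfloor\alpha\rfloor\}.
\end{aligned}
\end{equation}

The \emph{summary} of a block with a merge tree is
\[
\Lambda=(\alpha,\beta,e(\alpha),\iota(\alpha),e(\beta),\iota(\beta),\mu,\nu,\eta,\phi).
\]
The bit $\eta$ records whether a free excitatory node has cut $\alpha-\frac14$, and the bit $\phi$ records whether some initial block falls. The four counters lie in $\{0,\ldots,n\}$, so there are $O(n^8)$ summaries.

Call $\Lambda_1,\Lambda_2$ \emph{adjacent} if $\alpha_2=\beta_1+\frac12$, and $\eta_2=1$ exactly when $e(\alpha_2)>e(\beta_1)$. By (\ref{eq:summary}), an adjacent pair determines whether the first block rises and whether either block falls. It also determines the summary $\Lambda_1\cup\Lambda_2$ of their merge. The values $\mu$ and $\nu$ combine those of the halves with one further term if the cut $c=\beta_1+\frac14$ is an integer. We have $\eta=\eta_1$, and $\phi=1$ exactly when $\phi_1=1$ or the first block falls.

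The pair leaves $k=e(\alpha_2)-e(\beta_1)$ excitatory and $l=\iota(\alpha_2)-\iota(\beta_1)$ inhibitory nodes free at the cut $c$. If the network has $E_c$ excitatory and $I_c$ inhibitory nodes with this cut, we give the pair the weight
\[
w(\Lambda_1,\Lambda_2)=\binom{E_c}{k}\binom{I_c}{l}\zeta^{E_c+I_c-k-l},
\]
where $\zeta$ is an indeterminate. The weight is zero if $k$ or $l$ is out of range. Finally, let $n_0$ and $n_0'$ be the numbers of all nodes with cut $0$ that are high and low in $\xs$, respectively. The procedure is given as Algorithm~\ref{alg}.

\begin{algorithm}[!htp]
\caption{Counting the asynchronous input sets of a signed clique by size.}
\label{alg}
\begin{algorithmic}[1]
\State $P(\Lambda)\gets1$ for each summary of a single gap $g\ge\frac34$, and $P(\Lambda)\gets0$ otherwise
\For{adjacent $\Lambda_1,\Lambda_2$, in increasing order of $\beta_2-\alpha_1$}
 \If{$\Lambda_1$ rises, $\Lambda_2$ falls, and $\phi_2=0$}
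  \State add $P(\Lambda_1)\,w(\Lambda_1,\Lambda_2)\,P(\Lambda_2)$ to $P(\Lambda_1\cup\Lambda_2)$
 \EndIf
\EndFor
\For{$a=0,\ldots,n_0$}
 \State $Q(\Lambda)\gets1$ for the single gap $\frac14$ with $e=0$, $\iota=a$, $\eta=0$, and $Q(\Lambda)\gets0$ otherwise
 \For{adjacent $\Lambda_1,\Lambda_2$, in increasing order of $\beta_2$}
  \If{$\Lambda_1$ does not rise and $\Lambda_2$ falls}
   \State add $Q(\Lambda_1)\,w(\Lambda_1,\Lambda_2)\,P(\Lambda_2)$ to $Q(\Lambda_2)$
  \EndIf
 \EndFor
 \State $Q_a^+\gets$ the sum of $Q(\Lambda)$ over summaries with $\beta=n+\frac54$
\EndFor
\State compute $Q^-_{a'}$ for $a'=0,\ldots,n_0'$ in the same way on the mirror image
\State \Return $\sum_{aa'=0}\binom{n_0}{a}\binom{n_0'}{a'}\zeta^{n_0+n_0'-a-a'}Q_a^+Q_{a'}^-$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:alg}
For every signed clique and fixed point $\xs$, Algorithm~\ref{alg} computes $\sum_{S\in\mathcal{C}_a}\zeta^{|S|}$ in polynomial time. A minimum-size set in $\mathcal{C}_a$ can also be found in polynomial time.
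\end{theorem}

\begin{IEEEproof}
Expand the recurrences for $Q_a^+$. There is one term for each choice of the numbers of free nodes of each sign at the positive cuts, together with a partition as in (b) and canonical trees for its blocks. The last block never rises, so this need not be tested.

Each positive cut either lies between the halves of exactly one merge, or immediately precedes exactly one block of the partition. The term is therefore the product of the weights of all positive cuts, which counts by size the choices of inputs that leave these numbers free. The same holds for $Q^-_{a'}$, and the last line accounts for cut $0$.

Every set that is counted satisfies (a)--(c), and so lies in $\mathcal{C}_a$. By Proposition~\ref{prop:crit} and Lemma~\ref{lem:canon}, every $S\in\mathcal{C}_a$ has exactly one partition with canonical trees on each side. So it is counted once.

There are $O(n^{15})$ adjacent pairs. The algorithm thus performs $O(n^{16})$ operations on polynomials of degree at most $n$ with $O(n)$-bit coefficients. Tracing back a term of least degree gives the number of nodes of each kind to pin.
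\end{IEEEproof}

We have not tried to optimize the exponent. Testing a given set is much faster, since by (\ref{eq:summary}) the two scans decide whether $S\in\mathcal{C}_a$ in $O(n)$ arithmetic operations.

\section{Generalization to Networks of Cliques}
\label{sec:cactus}
The block cactus networks treated in \cite[Proposition 4]{clark} consist of cliques joined in a tree by single directed edges. Their strongly connected components are the cliques, and this property is all that we need.

\begin{corollary}
Consider a threshold network with unit weights, in which every node is purely excitatory or purely inhibitory and every strongly connected component is a clique. Under random asynchronous updates, a minimum-size input set can be found, and the input sets of each size counted, in polynomial time.
\end{corollary}

\begin{IEEEproof}
Holding all other nodes at $\xs$ turns a component $C$ into a signed clique with shifted thresholds. If $S\cap C$ ensures convergence in each of these cliques, then the components can be driven to $\xs$ one at a time, in topological order. Suppose instead that it fails for some $C$ from some state. Start $C$ in that state and all other nodes at $\xs$. The nodes upstream of $C$ never change, so $\xs$ is never reached. The counting polynomial is therefore the product of those of the components, and Theorem~\ref{thm:alg} applies to each factor.
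\end{IEEEproof}

\section{Examples}
\label{sec:examples}
Table~\ref{tab} compares the three optima on four families of cliques with self-loops, for $q\ge2$. In networks A, B, and D, $\xs=\mathbf{0}$. There a target set must contain every excitatory node of threshold $1$, because of its self-loop, and these nodes suffice.

\begin{table}[!htp]
\centering
\caption{Minimum Number of Inputs. The Entry $k\,\E_{\tau}$ Denotes $k$ Excitatory Nodes of Threshold $\tau$.}
\label{tab}
\begin{tabular}{|c|l|c|c|c|}
\hline
 & Nodes & $\OPT_s$ & $\OPT_a$ & TSS\\ \hline
A & $q\,\E_1,\ q\,\I_1$ & $0$ & $0$ & $q$\\ \hline
B & $q\,\E_1,\ q\,\I_q$ & $0$ & $q$ & $q$\\ \hline
C & $q\,\I_{1-q}$ (off in $\xs$), $q\,\I_{-q}$ (on in $\xs$) & $q$ & $0$ & $q$\\ \hline
D & $(q+1)\,\E_1,\ 1\,\I_1,\ q\,\E_{q+1},\ (2q+1)\,\I_{q+1}$ & $1$ & $1$ & $q+1$\\ \hline
\end{tabular}
\end{table}

In network A, the two signs cancel and $F\equiv0$, yet TSS requires half of the nodes. In network B, synchronous updates send the levels $1,\ldots,q-1$ to $q$, and $q$ to $0$. In network C, they alternate between a positive and a negative level unless one class is entirely pinned. The values of $\OPT_a$ for B and C come from Corollary~\ref{cor:formula}. Thus either optimum can be $0$ while the other is $n/2$.

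Network D shows why shared thresholds call for more than Corollary~\ref{cor:formula}. It has a second fixed point at level $q$, and a second fixed point remains after pinning any set of fewer than $q$ excitatory nodes. Pinning the single inhibitory node of threshold $1$, however, lets the level reach $q+1$. A synchronous step then gives level $0$. Asynchronously, by (\ref{eq:two}), the nodes of threshold $q+1$ can swing the level between $2q+1$ and $0$, and condition (b) holds. The cheapest way to silence this network is to knock out an inhibitor.

\section{Conclusions and Future Work}
\label{sec:conc}
This paper studied exact input selection on signed cliques with unit weights. Under synchronous updates, the problem is NP-hard to approximate within $n^{1-\epsilon}$ once the two signs may share a desired value, and otherwise it coincides with target set selection. Under random asynchronous updates, minimum input sets can be found and counted in polynomial time.

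Three questions remain open here. The first is to reduce the exponent in Theorem~\ref{thm:alg}. The second is the complexity of ensuring convergence under every fair asynchronous schedule, rather than with probability one. The third is whether the asynchronous problem stays tractable on the hierarchical networks of \cite{clark}, where hubs create feedback between cliques.

\begin{thebibliography}{99}
\bibitem{clark} A.~Clark, P.~Lee, B.~Alomair, L.~Bushnell, and R.~Poovendran, ``Combinatorial algorithms for control of biological regulatory networks,'' arXiv:1701.05273, 2017.
\bibitem{chen} N.~Chen, ``On the approximability of influence in social networks,'' \emph{SIAM Journal on Discrete Mathematics}, vol.~23, no.~3, pp.~1400--1415, 2009.
\bibitem{benzwi} O.~Ben-Zwi, D.~Hermelin, D.~Lokshtanov, and I.~Newman, ``Treewidth governs the complexity of target set selection,'' \emph{Discrete Optimization}, vol.~8, no.~1, pp.~87--96, 2011.
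\bibitem{nichterlein} A.~Nichterlein, R.~Niedermeier, J.~Uhlmann, and M.~Weller, ``On tractable cases of target set selection,'' \emph{Social Network Analysis and Mining}, vol.~3, 2013.
\bibitem{como} G.~Como, S.~Durand, and F.~Fagnani, ``Optimal targeting in super-modular games,'' arXiv:2009.09946, 2020.
\bibitem{su} C.~Su and J.~Pang, ``Target control of asynchronous Boolean networks,'' arXiv:2101.00644, 2021.
\bibitem{weiss} E.~Weiss, M.~Margaliot, and G.~Even, ``Minimal controllability of conjunctive Boolean networks is NP-complete,'' arXiv:1704.07291, 2017.
\bibitem{granovetter} M.~Granovetter, ``Threshold models of collective behavior,'' \emph{American Journal of Sociology}, vol.~83, no.~6, pp.~1420--1443, 1978.
\bibitem{grabisch} M.~Grabisch and F.~Li, ``Anti-conformism in the threshold model of collective behavior,'' \emph{Dynamic Games and Applications}, published online 2019.
\bibitem{vanelli} M.~Vanelli, L.~Arditti, G.~Como, and F.~Fagnani, ``On games with coordinating and anti-coordinating agents,'' arXiv:1912.02000, 2019.
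\bibitem{aghaeeyan} A.~Aghaeeyan and P.~Ramazi, ``From discrete to continuous binary best-response dynamics: Discrete fluctuations almost surely vanish with population size,'' arXiv:2311.01995, 2023.
\bibitem{ramazi} P.~Ramazi and M.~H. Roohi, ``Characterizing oscillations in heterogeneous populations of coordinators and anticoordinators,'' arXiv:2202.00223, 2022.
\bibitem{younger} D.~H. Younger, ``Recognition and parsing of context-free languages in time $n^3$,'' \emph{Information and Control}, vol.~10, no.~2, pp.~189--208, 1967.
\end{thebibliography}
\end{document}
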